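\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathsf{coNP}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof that Manipulation is Hard with Incomplete Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Weak Manipulation (WM) problem, manipulators who know the other votes only as partial orders want their candidate to be the unique winner in some extension of these orders. In the Strong Manipulation (SM) problem, they want this in every extension. Dey, Misra, and Narahari showed that WM with a single manipulator is \NP-complete for $k$-approval and $k$-veto (for every constant $k\ge2$), maximin, Copeland, and Bucklin.

We derive all five results from one short lemma about interleaving two chains. The only result we assume is the \NP-completeness of three-dimensional matching. The same lemma gives their hardness result for SM under the Copeland rule with one manipulator, in the form of \coNP-hardness. We also show that this last problem belongs to \coNP.
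\end{abstract}

\section{Introduction}

Voting lets a group of agents turn their rankings of some candidates into one decision. An agent may profit from reporting a false ranking, and with three or more candidates no unanimous, non-dictatorial way of choosing a single winner excludes this~\cite{Gib,Sat}. One therefore asks how difficult it is to find a profitable report.

\subsection{Background}

Bartholdi, Tovey, and Trick~\cite{BTT} posed this question for a manipulator who knows all the other votes, and found that a greedy algorithm succeeds for many rules. Dey, Misra, and Narahari~\cite{DMN15} gave the manipulator only a partial order for each voter. Their main result is that a single manipulator then faces an intractable problem under $k$-approval and $k$-veto with $k\ge 2$, maximin, Copeland, and Bucklin. It consists of Theorems 1--6 of their paper, which are the subject of ours. We do not revisit their polynomial time algorithms.

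\subsection{Motivation}

The existing proofs locate the hardness separately for each rule. For $k$-approval and $k$-veto, the reductions in~\cite{DMN15} start from the \textsc{Possible Winner} (PW) problem~\cite{KL}, whose hardness is a theorem of Betzler and Dorn~\cite{BD}. The one for $k$-veto also needs a lemma that realizes prescribed scores. Maximin, Copeland, and Bucklin receive three different reductions from exact cover, each with its own argument for extracting a cover. The extended version~\cite{DMN18} treats maximin and Copeland quickly, but by invoking hardness theorems for two manipulators~\cite{XZPCR,FHS08,FHS10}. Our aim is a proof that needs none of these results and does the combinatorial work only once.

\subsection{Related Work and Contributions}

We encode each triple $(x,y,z)$ of a matching instance by a vote in which two short chains may be interleaved freely. The vote can help the preferred candidate at $x$ and $y$, or at $z$, but never on both sides. Lemma~\ref{lem:key} shows that this property alone encodes the matching problem. For each rule it then remains to add complete votes and read off the scores. Table~\ref{tab:results} lists the results, which are numbered as in~\cite{DMN15}.

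\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|c|}\hline
Voting rule & Problem & Complexity & Undetermined pairs per vote & Theorem\\\hline\hline
$k$-approval, $k\ge2$ & WM & \NP-complete & at most 4 & \ref{thm:app}\\\hline
$k$-veto, $k\ge2$ & WM & \NP-complete & at most 4 & \ref{thm:veto}\\\hline
Maximin & WM & \NP-complete & at most 6 & \ref{thm:maximin}\\\hline
Copeland & WM & \NP-complete & at most 6 & \ref{thm:cop}\\\hline
Copeland & SM & \coNP-complete & at most 6 & \ref{thm:sm}, \ref{thm:conp}\\\hline
Bucklin & WM & \NP-complete & at most 4 & \ref{thm:bucklin}\\\hline
\end{tabular}
\caption{Results proved here, for one manipulator, unique winners, and an unbounded number of candidates.}
\label{tab:results}
\end{table}

Theorem 5 of~\cite{DMN15} calls SM for Copeland \NP-hard, whereas~\cite{DMN18} states \coNP-hardness. We prove the latter, which implies \NP-hardness under Turing reductions. Theorem~\ref{thm:conp}, which we have not seen stated before, shows that \NP-hardness under many-one reductions would imply $\NP=\coNP$.

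The closest earlier work is the proof by Chakraborty and Kolaitis~\cite{CK} that PW is hard for $2$-approval and other two-valued scoring rules. Our first block is their gadget on $x,y,z$ and a dummy, with fewer pairs left undetermined, and the count in Lemma~\ref{lem:key} is a shortened form of theirs. Their proof is part of a classification of scoring rules and goes through a general score realization lemma, which we do not need. Our other two blocks adapt the maximin and Copeland gadgets of~\cite{DMN15}, which follow Xia and Conitzer~\cite{XC}. The division into partial votes that encode the instance and complete votes that adjust the scores also appears in~\cite{XC}. Padding with dummy candidates is standard, and the device for adjusting margins is McGarvey's~\cite{McG}. Dey and Misra~\cite{DM}, who also use three-dimensional matching, determined how few undetermined pairs make PW hard; we do not try to match their bounds.

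Our contribution is to put the gadgets into a common form, so that one lemma serves both positional and pairwise rules, and to give short paddings that already account for the manipulator's vote.

\medskip
\noindent\textbf{Organization.} Sections~\ref{sec:prelim} and~\ref{sec:prob} define the rules and the problems. Section~\ref{sec:hard} contains the whole hardness proof. Section~\ref{sec:upper} gives the \coNP{} upper bound, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $\mathcal C$ be a finite set of candidates. A \emph{(complete) vote} is a linear order on $\mathcal C$, and a \emph{partial vote} is a partial order on $\mathcal C$. An \emph{extension} of a list of partial votes replaces each of them by a linear order containing it. The \emph{margin} $D(a,b)$ is the number of votes with $a\succ b$ minus the number with $b\succ a$, and $a$ \emph{beats} $b$ if $D(a,b)>0$. We use the following rules.
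\begin{itemize}
\item \textbf{$k$-approval:} each vote approves its first $k$ candidates, and more approvals are better.
\item \textbf{$k$-veto:} each vote vetoes its last $k$ candidates, and fewer vetoes are better.
\item \textbf{Maximin:} the score of $a$ is $\min_{b\ne a}D(a,b)$, and higher is better.
\item \textbf{Copeland:} the score of $a$ is the number of candidates it beats, and higher is better.
\item \textbf{Bucklin:} the score of $a$ is the least $\ell$ such that at least half of the votes have $a$ in their first $\ell$ positions, and lower is better.
\end{itemize}
As in~\cite{DMN15}, a candidate \emph{wins} if it does strictly better than every other candidate.

When we write down a vote, a set stands for its members in some fixed order, and ``$\cdots$'' stands for the unmentioned candidates in some fixed order. For disjoint chains $L$ and $R$, the \emph{block} $[L\parallel R]$ occupies consecutive positions and leaves undetermined exactly the pairs with one member in each chain. Extending it means interleaving $L$ and $R$.

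\section{Problem Formulation}\label{sec:prob}

\begin{definition}[WM and SM~\cite{DMN15}]
Fix a voting rule. The input consists of a list of partial votes, a nonempty set of manipulators, and a preferred candidate. \textsc{Weak Manipulation} asks for votes of the manipulators with which the preferred candidate wins in some extension. \textsc{Strong Manipulation} asks for votes with which it wins in every extension. In both cases the task is to decide whether such votes exist.
\end{definition}

For our rules WM is in \NP, since the extension and the manipulators' votes form a certificate. Hardness for one manipulator implies hardness of the general problem. All our reductions start from the following \NP-complete problem~\cite[problem SP1]{GJ}.

\begin{definition}[Three-Dimensional Matching]
Given disjoint sets $X,Y,Z$ of size $q$ and a list of $t$ triples from $X\times Y\times Z$, decide whether there is a \emph{perfect matching}, that is, a selection of triples covering every element of $U=X\cup Y\cup Z$ exactly once.
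\end{definition}

Let $\deg(u)$ be the number of triples containing $u$. Discarding trivial instances, we assume that $q\ge2$ and that $\deg(u)\ge1$ for all $u\in U$. Listing one triple twice if necessary, we also assume that $t$ is even. In particular, $t\ge 2$.

\section{Hardness Results}\label{sec:hard}

In every reduction, the elements of $U$ are among the candidates, and each triple $(x,y,z)$ contributes one partial vote containing one block. All other votes are complete. The type of block depends on the rule, as shown below; $c,d,w$ are candidates outside $U$. The table also defines when an extension of the vote \emph{hits} an element of its triple. It hits no other elements.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|c|c|c|}\hline
Type & Rules & Block $[L\parallel R]$ & Hits $u\in\{x,y\}$ if & Hits $z$ if\\\hline\hline
I & $k$-approval, $k$-veto, Bucklin & $[x\succ y\parallel z\succ d]$ & \multicolumn{2}{c|}{it is among the block's last two}\\\hline
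II & maximin & $[x\succ y\succ w\parallel z\succ d]$ & $d\succ u$ & $w\succ z$\\\hline
III & Copeland & $[x\succ y\succ z\parallel w\succ c]$ & $c\succ u$ & $z\succ w$\\\hline
\end{tabular}
\end{center}

Give each element a \emph{quota}: $r(u)=1$ for $u\in X\cup Y$, and $r(u)=\deg(u)-1$ for $u\in Z$. In an extension, the \emph{slack} of $u$ is
\[
s(u)=(\text{number of votes that hit }u)-r(u).
\]
The extension is \emph{good} if $s(u)\ge0$ for all $u\in U$.

\begin{lemma}\label{lem:key}
For each type of block, a good extension exists if and only if a perfect matching exists.
\end{lemma}

\begin{proof}
In each type, $z$ is hit exactly when the last member of $L$ precedes the first member of $R$, that is, when the interleaving is $L\succ R$. This interleaving hits neither $x$ nor $y$, while $R\succ L$ hits both.

Given a perfect matching, use $R\succ L$ for its triples and $L\succ R$ for the others. Every slack is then zero.

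Conversely, given a good extension, let $M$ consist of the triples whose vote does not hit their element of $Z$. By the quotas, each element of $Z$ lies in at most one triple of $M$, so $|M|\le q$. Each element of $X\cup Y$ is hit, necessarily by the vote of a triple in $M$. Thus $M$ covers $X$ and $Y$. It follows that $|M|=q$ and that $M$ covers every element exactly once.
\end{proof}

To prove that WM is hard, it now suffices to add complete votes so that, \emph{in each extension, the manipulator can make $c$ win if and only if the extension is good}. All the constructions below take polynomial time. Counts and margins exclude the manipulator's vote unless they are called \emph{final}. A \emph{fresh dummy} is a new candidate that is used at one specified place in one vote, and belongs to the trailing ``$\cdots$'' of every other non-manipulator's vote.

\begin{theorem}\label{thm:app}
For every constant $k\ge2$, WM with one manipulator is \NP-complete for $k$-approval.
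\end{theorem}

\begin{proof}
The vote of the triple $(x,y,z)$ is
\[
(k-2\text{ fresh dummies})\succ[x\succ y\parallel z\succ d]\succ\cdots,
\]
where $d$ is also a fresh dummy. These votes approve $u\in U$ exactly $\deg(u)-r(u)-s(u)$ times. For each $u$, add $e(u)=t-\deg(u)+r(u)$ votes, each approving $u$ and $k-1$ fresh dummies; note that $0\le e(u)\le t$. Add $t$ such votes for $c$. The numbers of approvals are
\begin{equation}\label{eq:counts}
c:\ t,\qquad u\in U:\ t-s(u),\qquad\text{each dummy: at most }1.
\end{equation}

If the extension is good, the manipulator approves $c$ and $k-1$ dummies. Then $c$ has $t+1$ approvals and everyone else has at most $t$. If it is not good, some element already has at least $t+1$ approvals, which $c$ cannot exceed.
\end{proof}

\begin{theorem}\label{thm:veto}
For every constant $k\ge2$, WM with one manipulator is \NP-complete for $k$-veto.
\end{theorem}

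\begin{proof}
The candidates are $U$, $c$, a set $B$ of size $k$, and a set $F$ of size $k-1$ containing $d$. The vote of $(x,y,z)$ is
\[
\cdots\succ[x\succ y\parallel z\succ d]\succ F\setminus\{d\}.
\]
These votes veto $u\in U$ exactly $r(u)+s(u)$ times. Add $t+1-r(a)$ copies of the vote $\cdots\succ a\succ F$ for each $a\in U$, and $t$ copies for each $a\in B\cup\{c\}$. The numbers of vetoes are
\[
c\text{ and each member of }B:\ t,\qquad u\in U:\ t+1+s(u),\qquad\text{each member of }F:\text{ more than }t.
\]

If the extension is good, vetoing $B$ makes $c$ win. Conversely, if $c$ wins, everyone else has at least $t+1$ final vetoes. The manipulator must then have spent all $k$ vetoes on $B$, so $s(u)\ge0$ for all $u$.
\end{proof}

For the pairwise rules we use McGarvey's device~\cite{McG}. Let $O$ be an order of $\mathcal C\setminus\{a,b\}$ and let $O'$ be its reverse. The two votes
\[
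a\succ b\succ O\qquad\text{and}\qquad O'\succ a\succ b
\]
add $2$ to $D(a,b)$ and cancel on every other pair. Hence we can shift the margins of different pairs independently by any polynomially bounded even constants. Since $t$ is even, all margins in an extension of the $t$ partial votes are even and lie in $[-t,t]$.

\begin{theorem}\label{thm:maximin}
WM with one manipulator is \NP-complete for maximin.
\end{theorem}

\begin{proof}
The candidates are $U\cup\{c,d,w\}$, and the vote of $(x,y,z)$ is
\[
[x\succ y\succ w\parallel z\succ d]\succ\cdots.
\]
Put $u^*=d$ for $u\in X\cup Y$ and $u^*=w$ for $u\in Z$. A vote whose triple contains $u$ has $u^*\succ u$ exactly when it hits $u$, and all other votes fix this pair. So $D(u^*,u)$ is $2s(u)$ plus an even constant. The margins involving $c$ are even constants, as $c$ is in no block. Shift these margins so that, for all $u\in U$,
\[
D(u^*,u)=t+2+2s(u),\qquad D(u,c)=D(c,d)=D(c,w)=t+2.
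\]
The margins of all other pairs remain in $[-t,t]$.

If the extension is good, the manipulator votes $c\succ d\succ w\succ U$. The final score of $c$ is $-t-1$. Every other final score is at most $-t-3$, as witnessed by $c$ for $d$ and $w$, and by $u^*$ for $u$. If instead $s(u)<0$ for some $u$, then $D(u,a)\ge-t$ for all $a\ne u$. Whatever the manipulator does, the final score of $u$ is at least $-t-1$ and that of $c$ is at most $-t-1$.
\end{proof}

The two Copeland theorems share one election, which has a parameter $j\in\{0,1\}$. The candidates are $U\cup\{c,w\}$, and the vote of $(x,y,z)$ is
\[
[x\succ y\succ z\parallel w\succ c]\succ\cdots.
\]
Put $\Delta(u)=D(c,u)$ for $u\in X\cup Y$ and $\Delta(u)=D(u,w)$ for $u\in Z$. As before, $\Delta(u)$ is $2s(u)$ plus an even constant. Shift it so that
\[
\Delta(u)=2s(u)+2j.
\]
Write $Z=\{z_1,\dots,z_q\}$. Enforce each of the following victories by adding $2t$ to its margin. That margin is then at least $t\ge2$, so the manipulator cannot undo the victory.
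\begin{itemize}
\item All of $X$ beats all of $Y$, all of $Y$ beats all of $Z$, and all of $Z$ beats all of $X$.
\item $w$ beats $c$ and all of $X\cup Y$, and $z_1$ beats the rest of $Z$.
\item $c$ beats $z_i$ for $i\le2-j$, and the rest of $Z$ beats $c$.
\end{itemize}
Each element of $U$ has $3q+1$ opponents. It loses to the $q$ members of another class and to at least one of $w,c,z_1$, so its final score is at most $2q$.

Final margins are odd, hence nonzero. Say that $u$ \emph{fails} if the final value of $\Delta(u)$ is negative. If $f$ elements of $X\cup Y$ and $g$ elements of $Z$ fail, the two remaining final scores are
\begin{equation}\label{eq:cop}
c:\ 2q+2-j-f,\qquad w:\ 2q+1+g.
\end{equation}

\begin{theorem}\label{thm:cop}
WM with one manipulator is \NP-complete for Copeland.
\end{theorem}

\begin{proof}
Take $j=0$. By~\eqref{eq:cop}, $c$ wins exactly when no element fails. The vote $c\succ U\succ w$ adds $1$ to every $\Delta(u)$, so it makes $c$ win in a good extension. In any other extension some $\Delta(u)\le-2$, and $u$ fails whatever the manipulator does.
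\end{proof}

\begin{theorem}\label{thm:sm}
SM with one manipulator is \coNP-hard for Copeland, and hence \NP-hard under Turing reductions.
\end{theorem}

\begin{proof}
Take $j=1$ and let $w$ be the preferred candidate. By~\eqref{eq:cop}, $w$ wins exactly when some element fails. In a good extension every $\Delta(u)\ge2$, so no vote makes $w$ win. In any other extension some $\Delta(u)\le0$, so $w$ wins with the vote $w\succ U\succ c$, which subtracts $1$ from every $\Delta(u)$. This vote does not depend on the extension. By Lemma~\ref{lem:key}, a strong manipulation therefore exists if and only if there is no perfect matching.
\end{proof}

For Bucklin, we pack the added approvals of Theorem~\ref{thm:app} into exactly $t$ votes.

\begin{theorem}\label{thm:bucklin}
WM with one manipulator is \NP-complete for Bucklin.
\end{theorem}

\begin{proof}
Write $U=\{u_1,\dots,u_{3q}\}$ and let $\ell=3q+1$. Take the $t$ partial votes of Theorem~\ref{thm:app} with $\ell$ in place of $k$, and add $t$ complete votes with $c$ in position $\ell$. For $i<\ell$, position $i$ holds $u_i$ in the first $e(u_i)$ of these votes and a fresh dummy in the others. The numbers of appearances in the first $\ell$ positions are then given by~\eqref{eq:counts}. There are $2t+1$ voters including the manipulator, so the Bucklin threshold is $t+1$.

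If the extension is good, the manipulator begins with $c$ and $\ell-1$ dummies. Only $c$ reaches the threshold within $\ell$ positions, so $c$ wins. If it is not good, some element has score at most $\ell$. The score of $c$ is at least $\ell$, since only the manipulator can rank $c$ above position $\ell$. So $c$ does not win.
\end{proof}

\section{An Upper Bound for the SM Problem}\label{sec:upper}

This section is not needed for the hardness results. It explains the form of Theorem~\ref{thm:sm}. The idea is to certify that the greedy algorithm of~\cite{BTT} gets stuck.

\begin{theorem}\label{thm:conp}
SM with one manipulator is in \coNP{} for Copeland. It is therefore \coNP-complete, and it is not \NP-hard under many-one reductions unless $\NP=\coNP$.
\end{theorem}

\begin{proof}
Let $c$ be the preferred candidate. Moving $c$ to the top of the manipulator's vote neither lowers its score nor raises another, so we consider only votes with $c$ first. In a fixed extension, the final score of $c$ is then fixed. The final score of $a\ne c$ depends only on the set of candidates that the manipulator ranks below $a$, and does not decrease when this set grows.

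For $a\in S\subseteq\mathcal C\setminus\{c\}$, call $a$ \emph{unsafe in $S$} if, in some extension, $a$ scores at least as much as $c$ when exactly $S\setminus\{a\}$ is ranked below $a$. Suppose that all members of some nonempty $S$ are unsafe in $S$. In any vote, the highest member of $S$ has the rest of $S$ below it, and so it prevents $c$ from winning in some extension.

If there is no such set, start with $S=\mathcal C\setminus\{c\}$. Repeatedly choose a member that is not unsafe in $S$, give it the highest free position, and delete it from $S$. The resulting vote makes $c$ win in every extension.

Thus the answer is no exactly when such a set $S$ exists. The set, together with one witnessing extension for each member, is a certificate that can be checked in polynomial time.
\end{proof}

\section{Conclusion}\label{sec:con}

The six hardness theorems of~\cite{DMN15} have a common cause: interleaving two short chains forces a choice between one element of a triple and the other two. The voting rule determines only which chains are used and how the quotas are turned into scores. It would be interesting to find a condition on a voting rule that guarantees such a block and padding, and so removes the remaining case distinction.

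\end{document}
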